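# Almost sure rates of stable recursive estimators: the exact limits of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the almost sure rates that a single recursive estimator $f_n=\Phi_n(f_{n-1},X_n)$ can reach over a scale of smoothness classes. The maps $\Phi_n$ are arbitrary, subject only to a bound on how much they amplify a perturbation of the current estimate. For every $L^p$ norm, we give a necessary and sufficient condition on the exponents of the rates and of the amplification, for both density and regression estimation. A stable recursion can adapt to every smoothness if and only if $p\le 2$. In the uniform norm it is rate-optimal for at most one smoothness, and it loses a power of $n$ for every other.

**Key words:** Recursive estimators, Almost sure convergence, Adaptation, Numerical stability, Density function, Regression function.

**Index**

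1. Introduction
2. Density estimation
   - 2.1. Notation and assumptions
   - 2.2. Main results
3. Regression estimation
   - 3.1. Notation and assumptions
   - 3.2. Main result
4. Proofs
   - 4.1. Proof of Theorem 2.2: necessity
   - 4.2. Proof of Theorem 2.2: sufficiency
   - 4.3. Proof of Corollary 2.3
   - 4.4. Proof of Theorem 2.4
   - 4.5. Proof of Theorem 2.5
   - 4.6. Proof of Theorem 3.1
5. Examples
6. Appendix

## 1. Introduction

This paper asks how much accuracy is lost when a curve has to be estimated recursively from independent and identically distributed (i.i.d.) observations. As in Amiri (2010), an estimator is called recursive when $f_n$ depends on the data only through $f_{n-1}$ and $X_n$, so that nothing but the estimate is stored.

Kernel estimators of this type go back to Wolverton and Wagner (1969). Their almost sure behavior was described by Deheuvels (1974), Wegman and Davies (1979), Roussas (1992) and Amiri (2010). Hall and Patil (1994) and Mokkadem, Pelletier and Slaoui (2009) compared them with the Parzen–Rosenblatt estimator, and Lam, Zhang and Zhang (2019) made a similar comparison for biased simulation outputs. These works treat linear recursions tuned to a known smoothness, where recursivity costs only a constant factor.

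When the smoothness is unknown, nonrecursive estimators still reach the minimax rates up to logarithms, see Donoho et al. (1996) and Giné and Nickl (2009). The on-line procedures of Gu and Lafferty (2012) and Comte and Marie (2020) handle this case by updating a whole collection of estimators, so they are not recursive in the above sense. Lower bounds for one-pass estimation, such as that of Quan and Lin (2022), count memory. They do not apply when the state is an entire function. To our knowledge, it has not been decided whether a recursive estimator, linear or not, can adapt.

The question needs one restriction, since the whole sample can be hidden in the remote digits of $f_{n-1}$. We use the usual one of numerical analysis: a perturbation of the current estimate should not be much amplified later. The classical recursions do not amplify perturbations at all. Under this restriction we find all attainable exponents. For instance, suppose that a stable recursive estimator on a $d$-dimensional domain converges in $L^p$ at the rate $n^{-1/2+o(1)}$ for infinitely smooth densities. Its best possible exponent for smoothness $\beta$ is then
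$$\frac{\beta}{2\beta+d}\quad\text{if }p\le2,\qquad\qquad \frac{\beta}{2\beta+2d(1-1/p)}\quad\text{if }p>2\text{ and }\beta>\frac d{2p}.$$
In the uniform norm, recursivity thus has the same effect as doubling the dimension.

The reason is a limit on speed. If $w$ observations cannot distinguish $f$ from a smooth density $g$, then $w$ observations from $f$ move the estimate by no more than its error under $g$. Stability allows these moves to add up but not to multiply. The distance covered is therefore linear in the information, whereas it may be exponential for a general estimator (Lepski (1990), Brown and Low (1996)). Testing rates enter for this reason, as they do for adaptive confidence sets (Carpentier (2013)).

Several tools are borrowed:

- Replacing the sample block by block is Lindeberg's device. Hardt, Recht and Singer (2016) used nonexpansive updates to control the effect of one replacement.
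- The sparse random alternatives are of Ingster's type, see Ingster and Suslina (2003). The passage to one fixed density follows an old pattern, see Birgé (1986).
- Our tests use unbiased estimates of even powers, as in Lepski, Nemirovski and Spokoiny (1999), and the median of means of Nemirovsky and Yudin (1983).
- Recursion (2.5) is an instance of the forward–backward scheme of Duchi and Singer (2009). Its weak ability to produce zeros was pointed out by Xiao (2010).

Section 2 states the results for the density and Section 3 those for the regression. They are proved in Section 4 and illustrated in Section 5.

## 2. Density estimation

### 2.1. Notation and assumptions

Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Fix $p\in[1,\infty]$. Let $E=L^p(\mathbb T^d)$ if $p<\infty$ and $E=C(\mathbb T^d)$ if $p=\infty$. Put
$$\bar p=\max(p,2),\qquad d_p=d\,(1-1/\bar p).$$
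We write $u_n\le n^{c+o(1)}$ for $\limsup \ln u_n/\ln n\le c$.

**Assumption $\mathcal R$.** There are $f_0\in E$ and Borel maps $\Phi_n:E\times\mathbb T^d\to E$ such that $f_n=\Phi_n(f_{n-1},X_n)$ for $n\ge1$.

Let $\Phi_{m,n}=\Phi_n(\cdot,X_n)\circ\dots\circ\Phi_{m+1}(\cdot,X_{m+1})$, with $\Phi_{n,n}$ the identity. The *amplification* of the estimator is
$$\Lambda_n=\max_{1\le m\le n}\ \sup_{g\ne g'}\frac{\|\Phi_{m,n}(g)-\Phi_{m,n}(g')\|_p}{\|g-g'\|_p}\in[1,\infty].$$
It is a universally measurable function of the sample. The estimator is *stable* if $\Lambda_n\le n^{o(1)}$ a.s. for all the densities considered.

For $\beta>0$, let $\mathcal F_\beta$ be the set of bounded densities with finite Nikolskii norm
$$\|f\|_{\beta,p}=\|f\|_p+\sup_{h\ne0}\|h\|^{-\beta}\big\|\Delta_h^{\lfloor\beta\rfloor+1}f\big\|_p ,$$
where $\Delta_h$ is the difference operator. For $p=\infty$ this is the Hölder–Zygmund scale. The unknown smoothness ranges over a set $\mathcal B$.

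**Assumption $\mathcal P$.** $\mathcal B$ is a nonempty subset of $(0,\infty)$. If $p>2$, its elements exceed $d/(2p)$.

**Definition 2.1** *Let $a:\mathcal B\to[0,\infty)$ and $\kappa\ge0$. The pair $(a,\kappa)$ is attainable if one estimator satisfying $\mathcal R$ has, for all $\beta\in\mathcal B$ and $f\in\mathcal F_\beta$,*
$$\|f_n-f\|_p\le n^{-a(\beta)+o(1)}\quad\text{and}\quad\Lambda_n\le n^{\kappa+o(1)}\qquad a.s.$$

Our estimators use the periodized Meyer wavelet basis $\{\psi_{jk}:j\ge0,\ 1\le k\le D_j\}$. Here $D_j\asymp2^{jd}$, and level $0$ includes the constant function. For $y\in\mathbb R^{D}$ set $|y|=(D^{-1}\sum_k|y_k|^p)^{1/p}$, or $|y|=\max_k|y_k|$ if $p=\infty$. Define
$$A_jg=\Big(\sqrt{D_j}\int g\,\psi_{jk}\Big)_k,\qquad S_jy=D_j^{-1/2}\sum_ky_k\psi_{jk},\qquad V_i^j=\big(\sqrt{D_j}\,\psi_{jk}(X_i)\big)_k .$$
The following facts are standard (Meyer (1992); Giné and Nickl (2016), Chapter 4):
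$$|A_jg|\le C\|g\|_p,\qquad\|S_jy\|_p\le C|y|,\qquad\|\psi_{jk}\|_\infty\le C\sqrt{D_j},\tag{2.1}$$
and, if $\|f\|_{\beta,p}<\infty$,
$$f=\sum_jS_jA_jf,\qquad|A_jf|\le C_\beta\|f\|_{\beta,p}\,D_j^{-\beta/d}.\tag{2.2}$$

### 2.2. Main results

**Theorem 2.2** *Let $\mathcal P$ hold and put $a^*=\sup_{\mathcal B}a$. The pair $(a,\kappa)$ is attainable if and only if, for all $\beta\in\mathcal B$,*
$$a(\beta)\le\min\Big\{\frac{\beta}{2\beta+d},\ \ (1+\kappa-a^*)\frac{\beta}{\beta+d_p}\Big\}.\tag{2.3}$$

The first term is the minimax exponent. The second is due to recursivity: the better the estimator does on smooth densities, the worse it must do on rough ones. We call an estimator *rate-optimal on $\mathcal B$* when $a(\beta)=\beta/(2\beta+d)$ on $\mathcal B$.

**Corollary 2.3** *Let $\mathcal P$ hold, $\beta_1=\inf\mathcal B$ and $\beta_2=\sup\mathcal B\le\infty$. Rate-optimality on $\mathcal B$ is attainable with a given $\kappa\ge0$ if and only if*
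$$\kappa\ge\frac d2\Big(\frac{1-2/\bar p}{2\beta_1+d}-\frac1{2\beta_2+d}\Big).\tag{2.4}$$
*In particular:*

- (a) *If $p\le2$, one stable recursive estimator is rate-optimal for all $\beta>0$.*
- (b) *If $2<p<\infty$, a stable recursive estimator can be rate-optimal on $\mathcal B$ if and only if $\dfrac{2\beta_2+d}{2\beta_1+d}\le\dfrac p{p-2}$.*
- (c) *If $p=\infty$, a stable recursive estimator is rate-optimal for at most one $\beta$. Rate-optimality for all $\beta>0$ is attainable if and only if $\kappa\ge1/2$.*

The estimator that proves sufficiency in general keeps auxiliary variables in small high-frequency terms of $f_n$. It shows that (2.3) is sharp, but it is not meant for practical use. In the uniform norm, a simple recursion reaches the whole boundary for $\kappa=0$.

Let $\mathrm{soft}_\lambda(t)=\mathrm{sign}(t)(|t|-\lambda)_+$, applied coordinatewise. Given $a^*\in(0,1/2]$, put $\lambda_{n,j}=D_jn^{a^*-1}$, $f_0=0$ and
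$$f_n=\sum_{j:\ D_j\le n^{1-a^*}}S_j\,\mathrm{soft}_{\lambda_{n,j}/n}\Big(\frac{n-1}nA_jf_{n-1}+\frac1nV_n^j\Big).\tag{2.5}$$
This is a Wolverton–Wagner step with a projection kernel, followed by a slight shrinkage.

**Theorem 2.4** *Let $p=\infty$. The estimator (2.5) has $\Lambda_n\le C\ln(n+1)$ for every sample. For all $\beta>0$ and $f\in\mathcal F_\beta$,*
$$\|f_n-f\|_\infty=O\Big(\big(n^{-a^*}+n^{-(1-a^*)\beta/(\beta+d)}\big)\ln^5n\Big)\qquad a.s.$$

The obstruction also appears in the pointwise problem studied by Amiri (2010). There the state is one real number $f_n(x)$, and $\mathcal R$ and $\Lambda_n$ are read with $E=\mathbb R$.

**Theorem 2.5** *Fix $x\in\mathbb T^d$ and $0<\beta_1<\beta_2$, and take the classes $\mathcal F_\beta$ with $p=\infty$. No stable recursive estimator of $f(x)$ satisfies $|f_n(x)-f(x)|\le n^{-\beta_i/(2\beta_i+d)+o(1)}$ a.s. for all $f\in\mathcal F_{\beta_i}$ and both $i=1,2$.*

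We do not determine the exact boundary in the pointwise problem.

## 3. Regression estimation

### 3.1. Notation and assumptions

Now let $(X_i,Y_i)$ be i.i.d. and $r(x)=\mathrm E(Y_1\mid X_1=x)$. A recursive estimator has the form $r_n=\Phi_n(r_{n-1},X_n,Y_n)$, and $\Lambda_n$ is defined as before.

**Assumption $\mathcal Y$.** $X_1$ is uniform on $\mathbb T^d$ and $0\le Y_1\le1$.

In Definition 2.1, $\mathcal F_\beta$ now stands for the laws that satisfy $\mathcal Y$ and $\|r\|_{\beta,p}<\infty$. The vector $V_i^j$ is replaced by $Y_iV_i^j$.

### 3.2. Main result

**Theorem 3.1** *Under $\mathcal P$ and $\mathcal Y$, the pair $(a,\kappa)$ is attainable for the estimation of $r$ if and only if (2.3) holds on $\mathcal B$. Corollary 2.3 and Theorems 2.4 and 2.5 also hold for $r$.*

## 4. Proofs

### 4.1. Proof of Theorem 2.2: necessity

Fix an estimator satisfying $\mathcal R$, and let $\mathcal G$ be the set of positive $C^\infty$ densities. The first lemma is the limit on speed described in the introduction.

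**Lemma 4.1** *Let $g\in\mathcal G$, $0<\bar a\le1/2$ and $n=Jw$ with $J,w$ positive integers. Let $g_\xi$ be a density depending on a random parameter $\xi$, and put*
$$\mathcal L=\mathrm E_\xi\prod_{i=1}^w\frac{g_\xi(X_i)}{g(X_i)},\qquad\epsilon_w=P_g\big(\|f_m-g\|_p>m^{-\bar a}\text{ for some }m\ge w\big).$$
*Then*
$$\mathrm E_\xi P_{g_\xi}\big(\|f_n-g\|_p>6\Lambda_nJn^{-\bar a}\big)\le3\epsilon_w+J\,\mathrm E_g\big(\mathcal L\mathbf 1_{\{\mathcal L>2\}}\big).$$

*Proof.* Let $(X_i)$ be a sample from $g$. Independently, draw $\xi$ and then a sample $(X'_i)$ from $g_\xi$. For $1\le k\le J$, let $F_k$ and $F_k'$ be the estimates at time $kw$ computed from
$$\mathbf x_k=(X_1,\dots,X_{kw})\quad\text{and}\quad\mathbf x'_k=(X_1,\dots,X_{(k-1)w},X'_{(k-1)w+1},\dots,X'_{kw}).$$
For $0\le k\le J$, let $H_k$ be the estimate at time $n$ computed from $X_1,\dots,X_{kw},X'_{kw+1},\dots,X'_n$.

The estimates $H_k$ and $H_{k-1}$ are the images of $F_k$ and $F'_k$ under the same map $\Phi_{kw,n}$, built on the primed sample. Also $H_J=F_J$. If $\Lambda_n'$ is the amplification on the primed sample, then
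$$\|H_0-g\|_p\le\|F_J-g\|_p+\Lambda'_n\sum_{k=1}^J\|F_k-F'_k\|_p.\tag{4.1}$$

Let $B_k$ be the set of samples of size $kw$ for which $k$ is the first index $l\ge1$ with $\|f_{lw}-g\|_p>(lw)^{-\bar a}$. The events $\{\mathbf x_k\in B_k\}$ are disjoint, so their probabilities sum to at most $\epsilon_w$. The density of $\mathbf x'_k$ with respect to the law of $\mathbf x_k$ is $\mathcal L$ evaluated on the last block. Hence
$$P(\mathbf x'_k\in B_k)\le2P(\mathbf x_k\in B_k)+\mathrm E_g\big(\mathcal L\mathbf 1_{\{\mathcal L>2\}}\big).$$
Outside an event whose probability is bounded as in the statement, we thus have $\mathbf x_k\notin B_k$ and $\mathbf x'_k\notin B_k$ for all $k$.

The first property puts every $F_k$ within $(kw)^{-\bar a}$ of $g$. Since $\mathbf x'_k$ and $\mathbf x_k$ share their first $k-1$ blocks, the second then does the same for $F_k'$. By (4.1),
$$\|H_0-g\|_p\le3\Lambda'_n\sum_{k\le J}(kw)^{-\bar a}\le6\Lambda_n'Jn^{-\bar a}.$$
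Finally, $H_0$ is the estimate computed from the primed sample. ∎

The second lemma produces one fixed density.

**Lemma 4.2** *Let $\beta\in\mathcal B$, $0<b<a(\beta)$ and $\kappa'>\kappa$. Suppose that for every $g\in\mathcal G$ and $\epsilon>0$ there are $n\ge1/\epsilon$ and $g'\in\mathcal G$ with $\|g'-g\|_\infty+\|g'-g\|_{\beta,p}\le\epsilon$ and*
$$P_{g'}\big(\|f_n-g'\|_p\ge2n^{-b}\ \text{ or }\ \Lambda_n\ge n^{\kappa'}\big)\ge1/2.$$
*Then the estimator does not attain $(a,\kappa)$.*

*Proof.* Start from $g_0=1$ and $\epsilon_1=1/8$. Apply the hypothesis to $(g_{k-1},\epsilon_k)$ to get $(g_k,n_k)$, and put $\epsilon_{k+1}=\min(\epsilon_k/2,\ n_k^{-1-b}/8)$. Then $g_k$ converges to some $f\in\mathcal F_\beta$, and $\|f-g_k\|_\infty\le n_k^{-1-b}/4$.

The laws of $n_k$ observations under $f$ and $g_k$ are within $1/4$ in total variation. So for every $k$, the event $\{\|f_{n_k}-f\|_p\ge n_k^{-b}\text{ or }\Lambda_{n_k}\ge n_k^{\kappa'}\}$ has $P_f$-probability at least $1/4$. With probability at least $1/4$, infinitely many of these events occur. ∎

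Assume now that the estimator attains $(a,\kappa)$. Fix a nonzero $\varphi\in C^\infty$ with compact support in $(0,1)^d$ and $\int\varphi=0$. For $D=2^{jd}$, $\alpha>0$ and $\xi\in\{-1,0,1\}^D$, put
$$u_\xi(x)=\alpha\sum_{k\in\{0,\dots,2^j-1\}^d}\xi_k\,\varphi(2^jx-k),\qquad g_\xi=g+u_\xi .$$
If $\xi$ has $\nu\ge1$ nonzero entries, the disjointness of the supports gives
$$\|u_\xi\|_\infty\le C\alpha,\qquad\|u_\xi\|_p\asymp\alpha(\nu/D)^{1/p},\qquad\|u_\xi\|_{\beta,p}\le CD^{\beta/d}\|u_\xi\|_p.\tag{4.2}$$
Below, $g\in\mathcal G$ is fixed, constants may depend on it, and $j\to\infty$.

**The first term of (2.3).** This part is classical. If $a(\beta)>\beta/(2\beta+d)$, choose $\beta'>\beta$ and $b$ with $\beta'/(2\beta'+d)<b<a(\beta)$. Take $\alpha=D^{-\beta'/d}$ and $n=\lfloor c_0D/\alpha^2\rfloor$.

The Varshamov–Gilbert lemma gives $e^{cD}$ sign vectors $\xi$ whose densities are $c\alpha$-separated in $L^1$, hence in $L^p$. The Kullback divergences between the laws of their $n$-samples are at most $Cn\alpha^2\le Cc_0D$. For $c_0$ small, Fano's lemma (Tsybakov (2009), Chapter 2) gives a $\xi$ with $P_{g_\xi}(\|f_n-g_\xi\|_p\ge c\alpha/2)\ge1/2$.

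Since $n^{-b}=o(\alpha)$, (4.2) and Lemma 4.2 yield a contradiction. In particular $a^*\le1/2$.

**The second term of (2.3).** Suppose that $a(\beta)$ exceeds it. For $p\le2$ the second term is at least the first, because $a^*\le1/2$. So $p>2$ and $a^*>0$. Choose $\beta'>\beta$, $\kappa'>\kappa$, $0<\bar a<a^*$ and $0<b'<b<a(\beta)$ such that
$$1+\kappa'-\bar a<b'(\beta'+d_p)/\beta'.\tag{4.3}$$

Put $\rho=D^{-\beta'/d}$ and $\alpha=\rho D^{1/(2p)}$. By $\mathcal P$, $\alpha$ is a negative power of $D$. Let $n$ be a power of two with $n^{-b'}\asymp\rho$, let $M=2\log_2n$, and let $w$ be the largest power of two not exceeding $D/(\alpha^2M^4)$. Then
$$w=n^{b'(2\beta'+d_p)/\beta'+o(1)} .$$
Since $b'<\beta'/(2\beta'+d)$, the ratio $J=n/w$ is an integer for large $j$. By (4.3),
$$n^{\kappa'}Jn^{-\bar a}=o(\rho).\tag{4.4}$$

Let the $\xi_k$ be independent and symmetric, with $P(\xi_k\ne0)=D^{-1/2}$. We bound $\mathrm E_g\mathcal L^M$. Put $\varphi_k=\alpha\varphi(2^jX_1-k)/g(X_1)$. Under $g$ these variables are centered and bounded by $C\alpha$. They are nonzero on disjoint events, each of probability at most $C/D$. With independent copies $\xi^1,\dots,\xi^M$ of $\xi$, it follows that
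$$\mathrm E_g\mathcal L^M=\mathrm E\Big(1+\frac1w\sum_kU_k\Big)^w\le\prod_k\mathrm Ee^{U_k},\qquad U_k=w\sum_{\substack{S\subset\{1,\dots,M\}\\ \#S\ge2}}\mathrm E_g\big(\varphi_k^{\#S}\big)\prod_{l\in S}\xi_k^l .$$
Here we used that the $U_k$ are independent. We also used that the quantity raised to the power $w$ is nonnegative, being the mean of a product of likelihood ratios.

We have $\mathrm EU_k=0$ and $P(U_k\ne0)\le M^2/D$. As $M\alpha\to0$, for large $j$ we also have
$$|U_k|\le\frac{Cw}D\sum_{s\ge2}(CM\alpha)^s\le\frac{C'wM^2\alpha^2}D\le\frac1M .$$
Thus $\mathrm Ee^{U_k}\le1+\mathrm EU_k^2\le1+1/D$, and $\mathrm E_g\mathcal L^M\le e$. Consequently
$$J\,\mathrm E_g(\mathcal L\mathbf 1_{\{\mathcal L>2\}})\le n\,2^{1-M}e\to0 .$$

The density $g$ lies in every class of the scale and $\bar a<a^*$, so $\epsilon_w\to0$. Moreover $\sqrt D/2\le\nu\le2\sqrt D$ with probability tending to one. By Lemma 4.1, for large $j$ there is a fixed $\xi$, with $\nu$ in this range, such that
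$$P_{g_\xi}\big(\|f_n-g\|_p\le6\Lambda_nJn^{-\bar a}\big)\ge1/2 .$$

By (4.2), $\|u_\xi\|_p\asymp\rho$ and $\|u_\xi\|_\infty+\|u_\xi\|_{\beta,p}\to0$. On the last event, either $\Lambda_n\ge n^{\kappa'}$, or (4.4) gives $\|f_n-g_\xi\|_p\ge c\rho\ge2n^{-b}$. Lemma 4.2 yields a contradiction. ∎

### 4.2. Proof of Theorem 2.2: sufficiency

Assume (2.3), so that $a^*\le1/2$. Each wavelet level is estimated by a running average, multiplied by a gain in $[0,1]$. Tests on short windows raise the gain when they detect a signal at that level. They do so in small steps, so that no single test has much influence.

Let $f$ be any bounded density and $\mu^j=A_jf$. The construction does not depend on $f$, but constants may. The $o(1)$ terms are uniform in $j$, and we drop the index $j$ when it is fixed.

The vector $V_i^j$ has mean $\mu^j$, with $|\mu^j|\le C$. Its covariance matrix has norm at most $CD_j$, and its coordinates are bounded by $CD_j$. By Bernstein's inequality and the Borel–Cantelli lemma, a.s. for large $n$,
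$$\max_k\Big|\sum_{s<i\le t}(V^j_{ik}-\mu^j_k)\Big|\le\big(\sqrt{D_j(t-s)}+D_j\big)\ln^2n\qquad(0\le s<t\le n,\ D_j\le n).\tag{4.5}$$

**Step 1: parameters.** Let $N$ run over the powers of two larger than a suitable constant. Let $L$ be the least power of two with $L\ge\ln^2N$, and put
$$I=1+\lceil\log_2\log_2N\rceil,\qquad T_N=5L^{I+2}=N^{o(1)},\qquad\tau=N^{\kappa-a^*}\ge N^{-1/2}.$$
For a level $j$, with $D=D_j$, let $\rho=\rho_{N,j}$ be the least number of the form $2^s$, $s\in\mathbb Z$, such that
$$\rho\ge\max\Big\{\sqrt{D/N},\ \frac{D^{1-1/\bar p}}{N\tau}\Big\}.\tag{4.6}$$

A *ladder* is a triple $(N,j,v)$ with $v\in\{1,2,4,\dots\}$ and $v\rho\le1$. This forces $D\le N$, and there are $O(\ln^2N)$ ladders for each $N$. A ladder is *alive* at the times $N<n\le4N$, and it has rungs $i=1,\dots,I$.

Put $s_0=\max(0,\lceil\log_2(\rho/\tau)\rceil)$, $s_i=\lfloor s_{i-1}/2\rfloor$ and $\varepsilon_i=2^{-s_i}\rho$. Then
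$$\tfrac12\min(\tau,\rho)\le\varepsilon_0\le\min(\tau,\rho),\qquad\varepsilon_{i-1}\le\varepsilon_i,\qquad\varepsilon_i^2\le2\rho\,\varepsilon_{i-1},\qquad\varepsilon_I=\rho.\tag{4.7}$$
For $1\le i\le I+1$ put
$$w_i=\frac{N\varepsilon_{i-1}}{Lv\rho},\qquad\sigma_i^2=\frac{L^2D}{w_i}.$$
The $w_i$ are nondecreasing powers of two, between $\sqrt N/(2L)$ and $N/L$. By (4.6) and (4.7),
$$\sigma_iD^{-1/(2\bar p)}\le L^2v\rho,\qquad\sigma_i^2\le L^3v\rho^3/\varepsilon_{i-1}.\tag{4.8}$$

**Step 2: tests.** For rung $i$, cut $(N,4N]$ into consecutive *windows* of length $w_i$. Round the coordinates of the vectors $V_n$ to multiples of $N^{-2}$. The rounded vectors take finitely many values. Their mean $\tilde\mu$ satisfies $|\tilde\mu-\mu|\le N^{-2}$, and their covariance still has norm at most $CD$.

On each window, compute the statistic $\hat R$ of Lemma 6.1 (see the Appendix) from the rounded vectors. Call the window *positive* if $\hat R\ge L^{i+2}v\rho$.

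By the Borel–Cantelli lemma, a.s. for large $N$, the conclusion of Lemma 6.1 holds on all windows of all ladders $(N,j,v)$. With (4.8), this has two consequences:

- if one window of rung $i$ is positive, then $R_{\sigma_i}(\tilde\mu)\ge L^{i+2}v\rho/8$;
- if $R_{\sigma_i}(\tilde\mu)\ge4L^{i+2}v\rho$, then all windows of rung $i$ are positive.

We deduce three properties of each ladder, valid a.s. for large $N$.

- **(P1)** If $|\mu|\ge T_Nv\rho$, all windows of all rungs are positive.
- **(P2)** If one window of rung $i$ is positive, all windows of the lower rungs are positive.
- **(P3)** If one window of rung $i$ is positive, then $|\mu|\ge\varepsilon_i$.

Property (P1) follows from $R_\sigma(\tilde\mu)\ge|\tilde\mu|$. Property (P2) holds because $R_\sigma$ is nondecreasing in $\sigma$, $\sigma_i$ is nonincreasing in $i$, and $L\ge32$. For (P3), suppose $|\mu|<\varepsilon_i$. Then $|\tilde\mu|\le2\varepsilon_i$, and (6.1), (4.7) and (4.8) give
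$$R_{\sigma_i}(\tilde\mu)\le2\varepsilon_i+\sqrt{2\sigma_i\varepsilon_i}\le2\rho+(8L^3v)^{1/4}\rho<L^3v\rho/8 .$$
So no window of rung $i$ is positive.

**Step 3: evolution of a ladder.** Rung $i$ has a *gauge* $z_i\in[0,\varepsilon_i]$, equal to $0$ at time $N$. We set $z_0\equiv\varepsilon_0$.

The rung also has a *buffer*, which holds a weight $t\in[0,\varepsilon_{i-1}]$ and a word $W$. The word lists the rounded vectors seen so far in the current window. We identify the buffer with the vector $t\mathbf 1_W$, indexed by the finitely many words of that length, and we use the $\ell^1$ distance between buffers.

The rung evolves as follows.

- At the first time of a window, the buffer is overwritten. Its weight becomes the value of $z_{i-1}$ at the preceding time, and its word becomes the new vector.
- At the other times, the new vector is appended to the word.
- At the last time of the window, after appending, the buffer pays the amount $c=t\,\mathbf 1\{W\text{ is positive}\}$, and $z_i$ becomes $\min(\varepsilon_i,z_i+c)$.

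Appending and paying are 1-Lipschitz functions of the buffer.

We shall use the following filling property.

**(F)** *If all windows of rungs $1,\dots,i$ are positive, then, whatever the state of the ladder at a time $m\ge N$, we have $z_i=\varepsilon_i$ at all times in $[m+2iw_{i+1},\,4N]$.*

Indeed, by induction $z_{i-1}$ is full from time $m+2(i-1)w_i$ on. A new window of rung $i$ starts within $w_i$ steps. Then $\varepsilon_i/\varepsilon_{i-1}=w_{i+1}/w_i$ windows fill $z_i$, which takes $w_{i+1}$ steps. This proves (F). For $i=I$ the delay is $2IN/(Lv)\le N/v$.

**Step 4: the estimator.** The *state* at time $n$ consists of vectors $\theta_n^j\in\mathbb R^{D_j}$ for $D_j\le n$, together with the gauges and buffers of the ladders alive. The distance between two states is the sum of the distances between their components, with the norm $|\cdot|$ for the $\theta^j$. There are $n^{o(1)}$ components.

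New components start from zero. At time $n$ we update the ladders, and then set
$$G_n^j=\min\Big(1,\sum\frac{z_I}{\rho_{N,j}}\Big),\qquad\theta_n^j=(1-\gamma_n)\theta^j_{n-1}+\gamma_nG_n^jV_n^j,\qquad\gamma_n=\frac{\ln^2n}n .$$
The sum is over the ladders of level $j$ alive at time $n$. The gain $G_n^j$ is nondecreasing on each interval $(N,2N]$.

We now write the state as an element of $E$. Choose a level $j'$ with $D_{j'}>n$, so large that distinct indices $k$ can be given to every gauge and to every coordinate of every buffer. Put
$$e_k=S_{j'}(D_{j'}^{1/p}\mathbf 1_k),\qquad e_k^*(g)=D_{j'}^{-1/p}(A_{j'}g)_k .$$
By (2.1), $\|e_k\|_p\le C$ and $|e_k^*(g)|\le C\|g\|_p$. If $x_k$ is the number with index $k$, the state is encoded as
$$\mathcal E_n(\text{state})=\sum_{D_j\le n}S_j\theta^j+n^{-\kappa}\sum_kx_ke_k.\tag{4.9}$$
The map $\mathcal E_n$ is $C$-Lipschitz.

Conversely, for any $g\in E$ put $x_k=n^\kappa e_k^*(g)$, and define a state $\mathcal D_n(g)$ as follows.

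- Take $\theta^j=A_jg$.
- A gauge of rung $i$ is its $x_k$, truncated to $[0,\varepsilon_i]$.
- The coordinate $W$ of a buffer of rung $i$ is $x_W-\max_{W'\ne W}|x_{W'}|$, truncated to $[0,\varepsilon_{i-1}]$. The maximum is over the other words of that buffer.

At most one coordinate of each decoded buffer is nonzero. So the buffer is a 4-Lipschitz function of $(x_W)$, from $\ell^\infty$ to $\ell^1$. Hence $\mathcal D_n$ is $n^{\kappa+o(1)}$-Lipschitz. Moreover $\mathcal D_n\circ\mathcal E_n$ is the identity.

Let $\Phi_n$ consist of $\mathcal D_{n-1}$, then the update, then $\mathcal E_n$. With $f_0=0$, this estimator satisfies $\mathcal R$.

**Step 5: the error.** Put $\omega_{i,n}=\gamma_i\prod_{i<s\le n}(1-\gamma_s)$. These weights are nondecreasing in $i\ge3$, because $1/\gamma_{i+1}-1/\gamma_i\le1$. Also $\prod_{n/2<s\le n}(1-\gamma_s)\le e^{-c\ln^2n}$ and $|V_i|\le Cn$. Therefore, for $D_j\le n$,
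$$\theta_n-\mu=\sum_{n/2<i\le n}\omega_{i,n}G_i(V_i-\mu)-\mu\sum_{n/2<i\le n}\omega_{i,n}(1-G_i)+O(1/n).\tag{4.10}$$
Only ladders with $n/8<N<n$ are involved. For these $N$,
$$\rho_{N,j}\asymp\bar\rho_j:=\max\big\{\sqrt{D_j/n},\ D_j^{d_p/d}\,n^{-(1+\kappa-a^*)}\big\}.$$

The gain has bounded total variation on $(n/2,n]$. By Abel summation and (4.5), the first sum in (4.10) has norm at most $n^{o(1)}\sqrt{D_j/n}$. We distinguish three cases.

- Suppose $|\mu|\ge T_N\rho_{N,j}$ for all these $N$. The ladders $(N,j,1)$ exist, since $|\mu|\le C\le T_N$. By (P1) and (F), the top gauge of each is full on $[2N,4N]$. So $G_i=1$ on $(n/2,n]$, and the second sum vanishes.
- Suppose $|\mu|<\rho_{N,j}$ for all these $N$. By (P3), $G_i=0$ on $(n/2,n]$, and the error is at most $|\mu|+O(1/n)$.
- Otherwise $c\bar\rho_j\le|\mu|\le n^{o(1)}\bar\rho_j$, and the second term has norm at most $|\mu|$.

In all cases
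$$|\theta_n^j-\mu^j|\le n^{o(1)}\min(|\mu^j|,\bar\rho_j)+O(1/n).$$

By (P3), every gauge of level $j$ is at most $C\min(|\mu^j|,\bar\rho_j)$. The same holds for the weights of the buffers of rungs $i\ge2$. The buffers of rung $1$ have weight $\varepsilon_0\le\tau$, and $n^{-\kappa}\tau\le Cn^{-a^*}$. So (4.9) and (2.2) give, for $f\in\mathcal F_\beta$,
$$\|f_n-f\|_p\le n^{o(1)}\Big(\max_j\min\big(D_j^{-\beta/d},\bar\rho_j\big)+n^{-a^*}+n^{-\beta/d}\Big).$$
The maximum is at most
$$n^{-\beta/(2\beta+d)}+n^{-(1+\kappa-a^*)\beta/(\beta+d_p)} .$$
By (2.3), $\|f_n-f\|_p\le n^{-a(\beta)+o(1)}$ a.s.

**Step 6: the amplification.** Start two runs at time $m$ from arbitrary states at distance $\delta$, and feed both with $X_{m+1},X_{m+2},\dots$. Primes refer to the second run. Let $N$ be the power of two with $N<m\le2N$.

Only the ladders with first index $N/2$ or $N$ can differ between the runs. After time $4N$ the gains coincide, and the difference $\theta-\theta'$ only contracts. Each single update is Lipschitz. So for fixed $m$, the later distances are at most a finite multiple of $\delta$, uniformly in time.

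It remains to show that this multiple is a.s. $m^{o(1)}$. We take $m$ so large that (4.5) and (P1)–(P3) apply. This choice does not depend on the two states.

*Ladders.* Fix a ladder alive at time $m$. Let $\delta_0=0$. For $i\ge1$, let $\delta_i$ be the initial value of $|z_i-z_i'|$ plus the sum of $|c-c'|$ over the later payments of rung $i$. Then $|z_i-z'_i|\le\delta_i$ at all later times. The buffers of rung $i$ stay within $\max(\delta,\delta_{i-1})$ of each other.

The initial gauges and the window in progress contribute at most $\delta$ to $\delta_i$. Every later window carries the same word in both runs, namely the observed one. If none of these windows is positive, they contribute nothing. Otherwise (P2) and (F) show that $z_{i-1}=z'_{i-1}$ from time $m+2(i-1)w_i$ on. Then at most $2I$ windows contribute, each at most $\delta_{i-1}$. Hence
$$\delta_i\le\delta+2I\delta_{i-1},\qquad\text{so that}\qquad\delta_i\le(2I+1)^I\delta\le m^{o(1)}\delta .$$

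*Gains.* Fix a level and put $\rho=\rho_{N,j}\le\rho_{N/2,j}$. On each of the intervals $(m,2N]$ and $(2N,4N]$, we can write $G=\min(1,Z)$. Here $Z$ is the sum that defines $G$, computed without capping the top gauges.

The sequences $Z$ and $Z'$ are nondecreasing. By the bound on $\delta_I$, both the supremum and the total variation of $Z-Z'$ are at most $m^{o(1)}\delta/\rho$. The difference $G-G'$ equals $Z-Z'$ until one of $Z,Z'$ reaches $1$, and it is monotone afterwards. Therefore the supremum and the total variation of $G-G'$ on $(m,4N]$ are also at most $m^{o(1)}\delta/\rho$.

Next,
$$|\mu|\cdot\#\{i:G_i\ne G_i'\}\le3T_NN\rho.\tag{4.11}$$
This is clear if $|\mu|<T_N\rho$. Otherwise take the largest $v\in\{1,2,4,\dots\}$ with $T_Nv\rho\le|\mu|$. The ladder $(N,j,v)$ exists, since $|\mu|\le T_N$. By (P1) and (F), $G=G'=1$ from time $m+N/v$ until $4N$. As $N/v\le2T_NN\rho/|\mu|$, (4.11) follows.

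*Coefficients.* For $m<n\le4N$,
$$|\theta_n-\theta_n'|\le\delta+\Big|\sum_{m<i\le n}\omega_{i,n}(G_i-G_i')(V_i-\mu)\Big|+|\mu|\sum_{m<i\le n}\omega_{i,n}|G_i-G'_i| .$$
The weights are monotone and at most $m^{-1+o(1)}$. By Abel summation and (4.5), the second term is at most $m^{o(1)}(\delta/\rho)\sqrt{D/N}$. By (4.6), this is at most $m^{o(1)}\delta$. By (4.11), the third term is also at most $m^{o(1)}\delta$.

Summing over the components, the two states stay within $m^{o(1)}\delta$ of each other at all later times. Composing with $\mathcal D_m$ and $\mathcal E_n$, we find that $\Phi_{m,n}$ is $m^{\kappa+o(1)}$-Lipschitz, uniformly in $n>m$. Hence $\Lambda_n\le n^{\kappa+o(1)}$ a.s. ∎

### 4.3. Proof of Corollary 2.3

For $a(\beta)=\beta/(2\beta+d)$ we have
$$1-a^*=\frac12+\frac{d}{2(2\beta_2+d)} .$$
Condition (2.3) becomes
$$1+\kappa-a^*\ge\frac{\beta+d_p}{2\beta+d}=\frac12+\frac{d(1-2/\bar p)}{2(2\beta+d)}\qquad(\beta\in\mathcal B).$$
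The right side is nonincreasing in $\beta$, which gives (2.4). Statements (a), (b) and (c) are special cases. ∎

### 4.4. Proof of Theorem 2.4

In (2.5), each wavelet coefficient evolves separately through 1-Lipschitz maps. There are $O(\ln(n+1))$ levels, so (2.1) gives the bound on $\Lambda_n$.

Fix a level with $D=D_j\le n^{1-a^*}$, and let $n_j$ be the first time at which it is used. Fix one coordinate. Denote by $\theta_i$, $V_i$ and $\mu$ this coordinate of $A_jf_i$, $V^j_i$ and $A_jf$, and put $\lambda_i=\lambda_{i,j}$. Then $y_i=i\theta_i$ satisfies
$$y_{n_j-1}=0,\qquad y_i=\mathrm{soft}_{\lambda_i}(y_{i-1}+V_i)\quad(i\ge n_j).$$
We bound $|\theta_n-\mu|$ in two ways.

First,
$$\Big|y_n-\sum_{n_j\le i\le n}V_i\Big|\le\sum_{i\le n}\lambda_i\le\frac{n\lambda_n}{a^*}.$$
Also $(n_j-1)/n\le((n_j-1)/n)^{1-a^*}\le\lambda_n$ and $\sqrt{D/n}\le\lambda_n+n^{-a^*}$. By (4.5),
$$|\theta_n-\mu|\le C(\lambda_n+n^{-a^*})\ln^2n .$$

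Second, $(y_i)_+\le((y_{i-1})_++V_i-\lambda_i)_+$, and $\lambda_i\ge\lambda_n$ for $i\le n$. Iterating and using (4.5), we get
$$(y_n)_+\le\max_{0\le t\le n}\big\{t|\mu|+(\sqrt{Dt}+D)\ln^2n-t\lambda_n\big\}\le n|\mu|+D\ln^2n+\frac{D\ln^4n}{4\lambda_n}.$$
The same bound holds for $(-y_n)_+$. Since $D\le D/\lambda_n=n^{1-a^*}$,
$$|\theta_n-\mu|\le2|\mu|+2n^{-a^*}\ln^4n .$$

By (2.2), $\min(|\mu|,\lambda_n)\le Cn^{-(1-a^*)\beta/(\beta+d)}$. We sum over the $O(\ln n)$ levels in use. The other levels contribute $O(n^{-(1-a^*)\beta/d})$. ∎

### 4.5. Proof of Theorem 2.5

Lemmas 4.1 and 4.2 hold, with the same proofs, when the error is $|f_n(x)-g(x)|$. Take $p=\infty$, $\kappa=0$, $\mathcal B=\{\beta_1,\beta_2\}$ and $a(\beta)=\beta/(2\beta+d)$. By Section 4.3, $a(\beta_1)$ exceeds the second term of (2.3).

Repeat the last part of Section 4.1 with a nonrandom $\xi$ having one nonzero entry. Translate the bump so that $|u_\xi(x)|=\alpha\|\varphi\|_\infty\asymp\rho$. Only one $U_k$ can be nonzero, and $|U_k|\le1/M$. So $\mathrm E_g\mathcal L^M\le e$ still holds, and the same contradiction follows. ∎

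### 4.6. Proof of Theorem 3.1

Sections 4.2 and 4.4 use the observations only through the mean, the covariance bound and the uniform bound of $V_i^j$. Under $\mathcal Y$, the vectors $Y_iV_i^j$ have the same properties, with mean $A_jr$.

For the lower bounds, take $Y_1\in\{0,1\}$. Let $\mathcal G$ be the set of $C^\infty$ functions with values in $(0,1)$, and start Lemma 4.2 from $g_0=1/2$. The likelihood ratio of $g+u$ to $g$ is
$$1+u(X_1)\,s,\qquad s=\frac{Y_1-g(X_1)}{g(X_1)(1-g(X_1))}.$$
The factor $s$ is bounded, and under $g$ it is centered given $X_1$. With $s$ in place of $1/g(X_1)$, the variables $\varphi_k$ keep the properties used in Section 4.1. The bounds on the total variation and on the Kullback divergence are unchanged. The rest of the proofs is identical. ∎

## 5. Examples

### 5.1. Density estimation

Every recursion $f_n=(1-\gamma_n)f_{n-1}+\gamma_nK_n(\cdot-X_n)$ with nonrandom $\gamma_n\in[0,1]$ has $\Lambda_n=1$. This covers the families of Deheuvels (1974) and Amiri (2010). The amplification stays equal to $1$ if each step is followed by a truncation of the values or by a convolution with a probability density. Theorem 2.2 applies to all these estimators.

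Table 1 gives the best exponent for $\beta=2$ of a stable recursive estimator with $a^*=1/2$.

| | nonrecursive | $p\le2$ | $p=4$ | $p=\infty$ |
|---|---|---|---|---|
| $d=1$ | 2/5 | 2/5 | 4/11 | 1/3 |
| $d=2$ | 1/3 | 1/3 | 2/7 | 1/4 |
| $d=4$ | 1/4 | 1/4 | 1/5 | 1/6 |

Table 1: Exponents given by (2.3).

### 5.2. Regression estimation

Consider the recursion
$$r_n(x)=r_{n-1}(x)+\gamma_nK_n(x-X_n)\,\chi\big(Y_n-r_{n-1}(x)\big),$$
where $K_n$ is continuous, $0\le\gamma_nK_n\le1$, and $\chi$ is nondecreasing and 1-Lipschitz. It has $\Lambda_n=1$. Take $d=1$ and the uniform norm. If such an estimator has the optimal exponent $2/5$ for $\beta=2$, then its exponent for $\beta=1$ is at most $3/10$, against $1/3$ without recursivity. By Theorem 3.1, no other stable recursion does better, and the regression version of (2.5) with $a^*=2/5$ reaches both $2/5$ and $3/10$.

## 6. Appendix

We construct the statistic used in Step 2 of Section 4.2. For $p<\infty$, let $q$ be the largest even integer not exceeding $\bar p$. For $\mu\in\mathbb R^D$ and $\sigma>0$ put
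$$R_\sigma(\mu)=|\mu|+\sigma h^{1/\bar p},\qquad h=\frac1D\sum_k\min(|\mu_k|/\sigma,1)^q .$$
For $p=\infty$, put $q=0$ and $R_\sigma(\mu)=|\mu|$.

Since $q\le\bar p$, $R_\sigma(\mu)$ is nondecreasing in $\sigma$. For $p<\infty$ we have $q\ge\bar p/2$ and $\bar p/2\le p$, so that $h\le(|\mu|/\sigma)^{\bar p/2}$. In all cases,
$$|\mu|\le R_\sigma(\mu)\le|\mu|+\sqrt{\sigma|\mu|}.\tag{6.1}$$

**Lemma 6.1** *Let $w\ge(q+1)L$ and $\sigma^2=L^2D/w$. There is a statistic $\hat R$ with the following property. Let it be computed from $w$ i.i.d. vectors of $\mathbb R^D$ with mean $\mu$ and covariance of norm at most $C_1D$. If $L\ge L_0(p,C_1)$, then with probability at least $1-(D+1)e^{-L/8}$,*
$$\tfrac12R_\sigma(\mu)-\sigma D^{-1/(2\bar p)}\le\hat R\le4R_\sigma(\mu)+\sigma D^{-1/(2\bar p)} .$$

*Proof.* Divide all vectors by $\sigma$, and put $y=\mu/\sigma$. Form $(q+1)L$ disjoint groups of size $\lfloor w/((q+1)L)\rfloor$. Each group mean has expectation $y$ and a covariance $\Sigma$ of norm at most $\eta=2(q+1)C_1/L$.

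Let $m$ be the coordinatewise median of the first $L$ group means. For $L$ large, the inequalities of Chebyshev and Hoeffding give $\max_k|m_k-y_k|\le1/4$ with probability at least $1-De^{-L/8}$. For $p=\infty$ it suffices to take $\hat R=\sigma|m|$.

For $p<\infty$, condition on the first $L$ groups and assume this event. Put
$$\mathcal S=\{k:|m_k|\le1/2\},\qquad\zeta=\#\mathcal S^c/D,\qquad s=\frac1D\sum_{k\in\mathcal S}y_k^q .$$
On $\mathcal S$ we have $|y_k|\le1$. Off $\mathcal S$ we have $|y_k|\ge1/4$ and $|m_k|/2\le|y_k|\le3|m_k|/2$. Hence
$$h\le s+\zeta\le4^qh,\qquad|y\mathbf 1_{\mathcal S}|\le s^{1/\bar p}.$$
It follows that $\Gamma=|m\mathbf 1_{\mathcal S^c}|+(s+\zeta)^{1/\bar p}$ satisfies
$$\tfrac12R_\sigma(\mu)\le\sigma\Gamma\le4R_\sigma(\mu).$$

It remains to estimate $s$. From $q$ unused group means $\bar y^1,\dots,\bar y^q$, form $D^{-1}\sum_{k\in\mathcal S}\prod_l\bar y_k^l$. Its expectation is $s$, and its variance is
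$$\frac1{D^2}\sum_{t=1}^q\binom qt\sum_{k,k'\in\mathcal S}y_k^{q-t}\,(\Sigma_{kk'})^t\,y_{k'}^{q-t}\le\frac{(1+\eta)^q-1}D .$$
Here we used that the matrix $((\Sigma_{kk'})^t)$ is a principal submatrix of $\Sigma^{\otimes t}$, so its norm is at most $\eta^t$. For $L$ large the variance is at most $1/(4D)$.

The median $Q$ of $L$ independent such estimates therefore satisfies $|Q-s|\le D^{-1/2}$ with probability at least $1-e^{-L/8}$. Set
$$\hat R=\sigma\big(|m\mathbf 1_{\mathcal S^c}|+(Q_++\zeta)^{1/\bar p}\big).$$
Then $|\hat R-\sigma\Gamma|\le\sigma D^{-1/(2\bar p)}$, which proves the lemma. ∎
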